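# EXACT FAIRNESS UNDER A KNAPSACK CONSTRAINT COSTS ONE PASS: THE OPTIMAL TWO-PASS RATIO WITH PSEUDO-POLYNOMIAL MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Elements with weights and group labels arrive in a stream, and we must maximize a monotone submodular function over the sets $S$ with $w(S)\le B$ and $\ell_i\le|S\cap G_i|\le u_i$ for all groups. The best known two-pass algorithm that meets these constraints exactly has ratio $1/(7+\varepsilon)$. Its first pass only finds the cheapest fair set and never evaluates the objective. We show that, in the worst case, this pass cannot be put to better use. Consider integer weights, unrestricted computation, and memory polynomial in $K=\sum_i u_i$, $B$ and the length of an element's name. For every fixed $p\ge1$, the optimal ratio with $p+1$ passes equals the optimal ratio with $p$ passes under a partition matroid and a knapsack. In the same model, the optimal two-pass ratio is $\rho_\star=0.3178\ldots$. An always-feasible two-pass algorithm with ratio $\rho_\star+\varepsilon$ needs $2^{K^{\Omega_\varepsilon(1)}}$ bits, even for coverage functions, weights in $\{0,1\}$ and quotas $\ell_i=u_i=1$.

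## 1 INTRODUCTION

We study the limits of streaming algorithms for fair submodular maximization under a knapsack constraint (FSMK). In budgeted fair influence maximization, for example, seeds have recruitment costs and every community must receive a prescribed number of seeds.

Anonymous (2027) gave the first constant-factor streaming algorithms that violate neither the budget nor a quota. One pass finds a minimum-weight fair base. The remaining passes solve an auxiliary problem, with a partition matroid and a knapsack, over operations that modify this base. The ratio is $1/(7+\varepsilon)$ with two passes and $1/(5+\varepsilon)$ with $O(1/\varepsilon)$ passes.

The first pass looks wasteful. A feasible set is easy to maintain, so an algorithm could collect valuable elements at the same time and refine them later. We prove that no such strategy improves the worst-case ratio.

**Contributions.** Our contributions are twofold. Both use the model of Section 2, in which weights are integers, outputs are always feasible, and only memory is restricted.

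First, with pseudo-polynomial memory, $p+1$ passes for FSMK achieve exactly the ratio of $p$ passes for the auxiliary problem (Theorem 4.1). The proof places many auxiliary instances on few groups. Cheap elements of zero value arrive last and determine where the budget can be spent. This leaves one instance intact and makes all the others nearly worthless.

Second, we determine the optimal two-pass ratio. Let $\alpha=1.146\ldots$ be the positive root of $e^\alpha=\alpha+2$, and put $\rho_\star=e^{-\alpha}$. We achieve $\rho_\star-\varepsilon$ with pseudo-polynomial memory (Theorem 5.1), and show that $\rho_\star+\varepsilon$ needs memory exponential in a power of $K$ (Theorem 6.1).

Table 1: Two-pass bounds for monotone FSMK, for fixed $\varepsilon$. Here $U$ is the set of possible elements. Our algorithm assumes integer weights, and we do not bound its running time.

| Work | Ratio | Memory | Fairness |
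|---|---|---|---|
| Cui et al. (2024) | $1/12-O(\varepsilon)$ | $O(K)$ elements | Relaxed |
| Anonymous (2027) | $1/(7+\varepsilon)$ | $O(K)$ elements | Exact |
| This paper, algorithm | $\rho_\star-\varepsilon$ | $\mathrm{poly}(K,B,\log\lvert U\rvert)$ bits | Exact |
| This paper, lower bound | $\rho_\star+\varepsilon$ | needs $2^{K^{\Omega(1)}}$ bits | Exact |

**Related work.** Chan et al. (2018) obtained $\rho_\star$ for partition matroids in the online model with free disposal. Feldman et al. (2026) obtained it for matroids in one streaming pass. For fairness combined with a matroid, El Halabi et al. (2023) proved that even deciding feasibility needs nearly quadratic memory. That obstacle is absent in FSMK.

The closest work is Hajiaghayi et al. (2026). They show that $\rho_\star$ is optimal for **one** pass under a rank-$K$ partition matroid, with $K\,\mathrm{polylog}$ bits. This does not by itself bound two-pass algorithms, since two passes give $1/3$ under a matroid (Huang et al., 2020). Section 6 uses their sellers and buyers, their random walk with its offer rule, and their charging argument. We prove the properties we need and supply an encoding that withstands much larger memory. Their multi-pass lower bound also reveals the relevant subinstance late. In our reduction, the quotas and the budget make that selection, and the subinstances are arbitrary. Our simulation follows round elimination (Miltersen et al., 1998; Sen & Venkatesh, 2008).

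## 2 Problem and Preliminaries

All objectives are normalized, monotone and submodular.

**Definition 2.1 (Instances and streams).** An FSMK *instance* consists of a finite universe $U$ divided into groups $G_i$, an objective $f$ on $U$, nonnegative integer weights, an integer budget $B$, and quotas $\ell_i\le u_i$. A *stream* $I$ is a sequence of distinct elements of $U$ that contains a feasible set. We write $\mathrm{opt}(I)$ for the best value of such a set. An *auxiliary instance* has all $\ell_i=0$, and we call its budget $R$. The *size* of an instance is $z=2+K+B+\log|U|$.

An algorithm knows the instance but not the stream. It reads the stream in the same order in every pass and keeps $m$ bits between arrivals. Computation, read-only random coins and the pass number are free. It must always return a feasible subset of the stream. It has ratio $\rho$ if its expected value is at least $\rho\,\mathrm{opt}(I)$ for every $I$. Lower bounds in this model also hold for value-oracle algorithms.

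Let $\rho_p^{\rm fair}$ be the supremum of the ratios $\rho$ for which there is a constant $c$ such that every instance has a $p$-pass algorithm with ratio $\rho$ and $z^c$ bits. Define $\rho_p^{\rm aux}$ in the same way for auxiliary instances.

## 3 A Lossless Framework for FSMK

### 3.1 Encoding feasible operations

The reduction of Anonymous (2027) turns an auxiliary ratio $\rho$ into $\rho/(1+\rho)$. The loss disappears if keeping a base element also counts as an operation.

**Lemma 3.1 (Lossless reduction).** *For every $p\ge1$, $\rho^{\rm fair}_{p+1}\ge\rho^{\rm aux}_p$.*

All lemmas are proved in Appendix A.

### 3.2 Light instances

Let $1/\varepsilon\ge10$ be an integer. An auxiliary instance is *$\varepsilon$-light* if every $u_i=1$, $f\le1$, and all weights are at most $\varepsilon^3R$. We call its groups *slots*. The next two lemmas use the standard enumeration and rounding for knapsacks (Kulik et al., 2013).

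**Lemma 3.2 (Light instances suffice).** *Fix $p,\rho,\varepsilon$. Suppose that $\varepsilon$-light instances have $p$-pass algorithms with $z^{O(1)}$ bits and expected value at least $\rho\,\mathrm{opt}(I)-20\varepsilon$, where $\rho\le1$. Then $\rho_p^{\rm aux}\ge\rho-44\varepsilon$.*

**Lemma 3.3 (Rounding).** *In an $\varepsilon$-light instance, let $Z$ contain at most one element of each slot, drawn independently across slots, with $\mathbb E\,w(Z)\le(1+3\varepsilon)R$. Then one can draw a feasible $Z'\subseteq Z$ with $\mathbb E f(Z')\ge\mathbb E f(Z)-5\varepsilon$.*

## 4 Eliminating the First Pass

### 4.1 Many instances on few groups

Giving each instance its own groups would let the memory grow with the number of instances. The following lemma allows the groups to be shared.

**Lemma 4.1 (Tilings).** *Let $n$ be even and $r\ge1$. Put $V=[n]^r$, $k=(n/2)^r$ and $\eta=e^{-r/128}$. There are a finite probability space $X$ and $L$ labels, with $e^{nr/16}\le L\le2^{nr}$, such that every label $a$ has:*

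1. *a set $T_a\subseteq V$ of size $k$, and a partition of $X$ into tiles $P(i,a)$, $i\in T_a$, each of probability $1/k$;*
2. *an event $H_a$ with $\Pr[H_a]\le\eta$, such that $\Pr[P(i,a')\setminus H_a]\le\eta/k$ whenever $a'\ne a$ and $i\in T_a\cap T_{a'}$.*

Given a light instance with $K$ slots, we define its *lift*. The groups are the pairs $(j,i)\in[K]\times V$, and both quotas of every group equal one. Put $W=kR+1$ and $B=KkW+kR$.

For each element $e$ of slot $j$, each label $a$ and each $i\in T_a$, group $(j,i)$ contains an element $(e,i,a)$ of weight $W+w(e)$. Each group also contains two *dummies*, of weights $0$ and $W$. The objective is

$$\hat f(S)=\mathbb E\,f\big(\{e:\ (e,i,a)\in S\text{ and }x_{\mathrm{slot}(e)}\in P(i,a)\text{ for some }i,a\}\big),$$

where $x_1,\dots,x_K$ are independent samples from $X$. When $R=0$ we also use the *shared lift*, in which $x_1=\dots=x_K$ is a single sample. In both cases $\hat f$ is monotone and submodular, and it is a weighted coverage function whenever $f$ is.

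Given streams $I_1,\dots,I_L$ and a label $a$, the *composite stream* has $L$ segments and a tail. Segment $a'$ is $I_{a'}$ with each $e$ replaced by all $(e,i,a')$, $i\in T_{a'}$. The tail has one dummy for each group $(j,i)$, of weight $W$ if $i\in T_a$ and of weight $0$ otherwise.

Let $\Gamma=\sum_j\max_{e\text{ in slot }j}f(\{e\})$. Put $\Delta=2\eta K+5\varepsilon$ for the lift and $\Delta=\eta(1+\Gamma)$ for the shared lift.

**Lemma 4.2 (Value transfer).** *The composite stream has optimum at least $\mathrm{opt}(I_a)$. Given $a$ and a feasible subset $S$ of the composite stream, one can draw a feasible $Z\subseteq I_a$ with $\mathbb Ef(Z)\ge\hat f(S)-\Delta$.*

### 4.2 Analysis of the reduction

The first pass learns $a$ only in the tail, so it retains little information about $I_a$.

**Lemma 4.3 (Pass elimination).** *Suppose that the lift, or the shared lift, has a $(p+1)$-pass algorithm with ratio $\rho$ and $m$ bits, where $p\ge1$. Then the light instance has a $p$-pass algorithm with $2m$ bits and expected value at least $\rho\,\mathrm{opt}(I)-\Delta-\sqrt{m/L}$ on every stream $I$.*

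**Theorem 4.1.** *For every $p\ge1$, $\rho^{\rm fair}_{p+1}=\rho^{\rm aux}_p$.*

*Proof.* Lemma 3.1 gives one inequality. For the other, suppose that FSMK has $(p+1)$-pass algorithms with ratio $\rho$ and memory exponent $c$. Fix an even constant $n$ with $n/16\ge10c\ln n+1$.

For an $\varepsilon$-light instance of size $z$, take $r=\lceil128\ln(2z/\varepsilon)\rceil$. Then $2\eta K\le\varepsilon$ and $z\le n^r$, so the lift has size at most $n^{10r}$. Its algorithm uses $m\le n^{10cr}=z^{O(1)}$ bits, and $m/L\le e^{-r}\le\varepsilon^2$. The loss in Lemma 4.3 is therefore at most $7\varepsilon$. Apply Lemma 3.2 and let $\varepsilon\to0$. □

## 5 Two-Pass Streaming Algorithm

By Section 3, it suffices to solve light instances in one pass. Scale the weights so that $R=1$. If $R=0$, all weights vanish and we may also take $R=1$. Let $F$ be the multilinear extension of $f$.

The algorithm buys fractions of elements and records them in a vector $a$. Each slot $j$ has a nonincreasing *profile* $g_j:[0,1]\to\mathbb R_{\ge0}$, initially zero. Buying mass $t$ at gain $g$ inserts an interval of length $t$ and height $g$ in sorted position, and drops whatever is pushed beyond $1$. The threshold of the slot is

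$$Q_j=\int_0^1g_j(s)e^{\alpha s}\,ds.$$

Exponentially weighted thresholds come from online allocation with free disposal (Feldman et al., 2009; Chan et al., 2018). We add a price per unit weight that changes between phases.

**Algorithm 1** One pass on an $\varepsilon$-light instance

1. Run one thread for each sequence of $\varepsilon^{-4}+1$ prices from $\{\varepsilon,2\varepsilon,\dots,4/\varepsilon\}$. A thread uses its prices in order, one per phase.
2. When $e$ arrives in slot $j$, let $g=\partial_eF(a)$ and let $\tau$ be the current price. If $g-\tau w(e)\ge Q_j+\varepsilon/K$, buy $e$ at gain $g$ until $Q_j=g-\tau w(e)$.
3. As soon as $F(a)$ has grown by $\varepsilon^4$ within a phase, interrupt the purchase, start the next phase, and process $e$ again.
4. At the end, let $x_e$ be the mass of $e$ left in its profile. Among the threads with $\sum_ew(e)x_e\le1+3\varepsilon$, choose one maximizing $F(x)$.
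5. Draw at most one element per slot with probabilities $x_e$, and apply Lemma 3.3.

**Lemma 5.1.** *Algorithm 1 stores $O_\varepsilon(K)$ elements and has expected value at least $\rho_\star\mathrm{opt}(I)-15\varepsilon$.*

The proof finds a price sequence under which the thread's spending tracks that of the optimum. Lemmas 5.1, 3.2 and 3.1 together give the following.

**Theorem 5.1.** *For fixed $\varepsilon>0$ and integer weights, FSMK has an always-feasible two-pass algorithm with ratio $\rho_\star-\varepsilon$ and $\mathrm{poly}(K,B,\log|U|)$ bits.*

## 6 A Matching Two-Pass Lower Bound

We need a hard one-pass instance to which Lemma 4.3 applies with little loss. It has two ingredients.

### 6.1 Walks and keys

Fix a small rational $\delta>0$, and put $q=1-\delta$ and $D=\lceil\alpha/\delta\rceil$. *Move* $t$ takes a walk from date $t$ to date $t+1$. It consists of a step, which is $+1$ with probability $q/(1+q)$ and $-1$ otherwise, and an independent uniform coin in $[0,1]$. Moves are independent.

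The *climb* $s_t$ is the largest amount by which the walk exceeds its date-$t$ position from date $t$ on. The walk tends to $-\infty$ almost surely, and $\Pr[s_t\ge j]=q^j$.

**Lemma 6.1 (Offer rule, after Hajiaghayi et al., 2026).** *There is a rule that, given the date of a first offer, selects the dates of later offers and has the following properties. Let $J$ count the offers at dates $t$ with $s_t<D$, and put $\beta=q^J$.*

1. *An offer at date $t$ is determined by the moves before $t$. The rule restarts at each offer and uses only subsequent moves. Each offer is the last with the same probability $\kappa>0$.*
2. *Condition on the whole walk and on the coins before $t$. If there is an offer at $t$ and $j$ offers precede it, then $\mathbb E\beta\le q^{j+D-s_t}$ almost surely.*
3. *With $\theta=\sum_{j\ge0}\kappa(1-\kappa)^jq^j$, we have $\mathbb E[1-\beta+\beta\ln\beta]+\theta q^D\to\rho_\star$ as $\delta\to0$.*

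Steps will be encoded by hidden keys. Knowing the key lets one change a step, whereas using a wrong key almost always preserves it.

**Lemma 6.2 (Recoloring).** *Fix $q$ and $0<\zeta<1$. For large $n$ there are sets $\mathcal V,\mathcal X$ of size $n^{O(1)}$ and $M=e^{\Theta(n)}$ keys. Each key $A$ defines a $\pm1$ coloring $\chi_A$ of both sets, with a fraction exactly $q/(1+q)$ of each colored $+1$. For every key $G$, every $i\in\mathcal V$ and every color $c$, there is a distribution $\nu(G,i,c)$ on $\{x\in\mathcal X:\chi_G(x)=c\}$ such that:*

1. *its average over $i$ in either color class of $\chi_G$ is within total variation distance $\zeta$ of uniform on that set;*
2. *for every key $A\ne G$, a sample $x$ satisfies $\chi_A(x)=\chi_A(i)$ with probability at least $1-\zeta$.*

### 6.2 The lower bound

**Lemma 6.3 (Hard auxiliary instances).** *Fix $\varepsilon>0$. For large $n$ there is a light instance with $R=0$, a weighted coverage objective, $K=n^{O(1)}$, $\log|U|=O(n)$ and $\Gamma=O(1)$. It has a distribution of streams, all with optimum at least $1-\varepsilon$, on which every one-pass algorithm with $m$ bits has expected value at most $\rho_\star+\varepsilon+me^{-\Omega(n)}$. The implied constants depend only on $\varepsilon$.*

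**Theorem 6.1.** *For every $\varepsilon>0$ there are $c>0$ and FSMK instances with arbitrarily large $K$ on which every always-feasible two-pass algorithm with ratio $\rho_\star+\varepsilon$ uses at least $2^{K^c}$ bits. These instances have a weighted coverage objective, weights in $\{0,1\}$, $\ell_i=u_i=1$, and $B,\log|U|\le K$. Consequently, $\rho_2^{\rm fair}=\rho_\star$.*

*Proof.* We may assume $\rho_\star+\varepsilon\le1$. Apply Lemma 6.3 with $\varepsilon/4$ and even $n$. Take the shared lift with the same $n$ and a constant $r\ge2$ such that $\eta(1+\Gamma)\le\varepsilon/4$. Here $W=1$, the number of groups is between $n^2$ and $n^{O(1)}$, and names have $O(n)$ bits.

If a two-pass algorithm with $m$ bits has ratio $\rho_\star+\varepsilon$, Lemmas 4.3 and 6.3 give

$$(\rho_\star+\varepsilon)(1-\varepsilon/4)-\varepsilon/4-\sqrt{m/L}\ \le\ \rho_\star+\varepsilon/4+2me^{-\Omega(n)}.$$

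Hence $m\ge e^{\Omega(n)}$. The last claim follows from Theorem 5.1. □

**Influence maximization specialization.** Approximate the feature weights by rationals, scale them to large integers, and join each element to the copies of its features by edges of probability one. The spread is the coverage plus a negligible term $|S|$. Thus the lower bound also holds for budgeted fair influence maximization, on very large two-layer networks.

## 7 Conclusion

With integer weights and pseudo-polynomial memory, exact lower quotas cost exactly one pass, and the optimal two-pass ratio is $\rho_\star$. The base-first design of Anonymous (2027) is therefore optimal in this model once its reduction is made lossless. We have not shown that $\rho_\star-\varepsilon$ is attainable with near-linear memory, in polynomial time, or for arbitrary real weights.

## REFERENCES

Anonymous. Improved streaming fair submodular maximization under a knapsack constraint: Application to budgeted fair influence maximization. Submitted to ICLR, 2027.

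A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

T.-H. H. Chan, Z. Huang, S. H.-C. Jiang, N. Kang, and Z. G. Tang. Online submodular maximization with free disposal. *ACM Transactions on Algorithms*, 2018.

S. Cui, K. Han, S. Tang, F. Li, and J. Luo. Fairness in streaming submodular maximization subject to a knapsack constraint. *KDD*, 2024.

M. El Halabi, F. Fusco, A. Norouzi-Fard, J. Tardos, and J. Tarnawski. Fairness in streaming submodular maximization over a matroid constraint. *ICML*, 2023.

J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan, and M. Pál. Online ad assignment with free disposal. *WINE*, 2009.

M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. *Journal of the ACM*, 2023.

M. Feldman, P. Liu, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. Streaming submodular maximization under matroid constraints. *Mathematics of Operations Research*, 2026.

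M. Hajiaghayi, D. Mittal, and M. Monemizadeh. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684, 2026.

C.-C. Huang, T. Thiery, and J. Ward. Improved multi-pass streaming algorithms for submodular maximization with matroid constraints. *APPROX*, 2020.

A. Kulik, H. Shachnai, and T. Tamir. Approximations for monotone and nonmonotone submodular maximization with knapsack constraints. *Mathematics of Operations Research*, 2013.

P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *JCSS*, 1998.

P. Sen and S. Venkatesh. Lower bounds for predecessor searching in the cell probe model. *JCSS*, 2008.

## A Complete Proofs

### A.1 Proof of Lemma 3.1

The first pass stores the $\ell_i$ lightest elements $C_i$ of each group. Let $C=\bigcup_iC_i$ and $R=B-w(C)\ge0$.

Each $c\in C_i$ has a block of capacity one. It contains the replacement $r_{c,e}$, of weight $w(e)-w(c)$, for $e=c$ and for every $e\in G_i\setminus C_i$ with $w(e)\ge w(c)$. Each group has a block of capacity $u_i-\ell_i$ containing the additions of $e\in G_i\setminus C_i$, of weight $w(e)$. The value of a set of operations is $f$ of the elements it introduces, where $r_{c,c}$ introduces $c$. This is an auxiliary instance of size $O(z)$. In later passes, each arrival generates the operations that introduce it.

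Given a feasible set of operations, keep one operation per introduced element and apply them to $C$. The result meets all quotas, weighs at most $w(C)+R$, and contains every introduced element. Its value is therefore at least the auxiliary value.

Conversely, let $O$ be a feasible subset of the stream. Take $r_{c,c}$ for $c\in C\cap O$. In each group, replace the members of $C\setminus O$ by distinct members of $O\setminus C$, and add the rest of $O$. These operations respect all capacities, weigh $w(O)-w(C)\le R$, and have value $f(O)$. □

### A.2 Proof of Lemma 3.2

Discard the elements heavier than $R$. Replace each group by $u_i$ slots, each holding a copy of every element of the group, and evaluate $f$ on the underlying elements. This preserves the optimum, which we assume is positive.

A *guess* consists of a power of two $v$, at most $\varepsilon^{-4}$ marked slots, and an integer $w_j\ge0$ for each marked slot, with $R'=R-\sum_jw_j\ge0$. It defines a light instance with objective $f_v=\min\{f/v,1\}$ and budget $R'$:

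- a marked slot keeps its elements of weight at most $w_j$, whose weights are reset to zero;
- every other slot keeps its elements of weight at most $\varepsilon^3R'$;
- all elements with $f(\{e\})<\varepsilon v/K$ are removed.

Every feasible set of this instance is feasible for the original one.

Take $\mathrm{opt}\le v<2\,\mathrm{opt}$. Order an optimal set $O$ greedily by marginal $f_v$-value, and guess the slots and weights of its first $\varepsilon^{-4}$ elements (all of them, if there are fewer). Each other element of $O$ adds at most $\varepsilon^4$ to these, and at most $\varepsilon^{-3}$ of the others are too heavy. Removing the low-value elements loses at most $\varepsilon$. The light optimum is thus at least $\mathrm{opt}/v-2\varepsilon$, so this guess yields expected value at least $\rho\,\mathrm{opt}-22\varepsilon v\ge(\rho-44\varepsilon)\mathrm{opt}$.

Run the guesses in parallel and return the best output. Let $f_{\max}$ be the largest singleton value seen so far. Guesses with $v<f_{\max}$ are discarded, and those with $v>Kf_{\max}/\varepsilon$ have received no input and need no memory. Only polynomially many guesses remain. □

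### A.3 Proof of Lemma 3.3

The case $R=0$ is trivial. Otherwise, keep each element independently with probability $1-4\varepsilon$. By submodularity, the expected value falls by at most $4\varepsilon$. The remaining weight has mean at most $(1-\varepsilon)R$ and variance at most $\varepsilon^3R^2$. By Chebyshev's inequality it exceeds $R$ with probability at most $\varepsilon$. In that event, return $\varnothing$. □

### A.4 Proof of Lemma 4.1

Split $[n]$ into pairs. A label is a tuple $a=(A_1,\dots,A_r)$ in which every $A_j$ contains one member of each pair, so it is a binary string of length $nr/2$. By the Gilbert–Varshamov bound, we can choose at least $e^{nr/16}$ labels such that any two satisfy $\sum_j|A_j\setminus A'_j|\ge nr/8$. Put $T_a=A_1\times\dots\times A_r$.

We use min-wise hashing (Broder, 1997). A point of $X$ consists of $r$ independent uniform orderings of $[n]$. It lies in $P(i,a)$ if, for each $j$, the earliest member of $A_j$ in ordering $j$ is $i_j$. This gives (1).

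Let $N_a$ count the indices $j$ for which ordering $j$ begins with a member of $A_j$, and let $H_a=\{N_a\ge9r/16\}$. Since $N_a$ is binomial with mean $r/2$, Hoeffding's inequality gives $\Pr[H_a]\le\eta$.

Now condition on $P(i,a')$, where $i\in T_a\cap T_{a'}$. The orderings stay independent. Ordering $j$ begins with $i_j\in A_j$ with probability $1/2$, and with each symbol outside $A'_j$ with probability $1/n$. The mean of $N_a$ is therefore $r/2+\sum_j|A_j\setminus A'_j|/n\ge5r/8$. By Hoeffding's inequality, $H_a$ fails with conditional probability at most $\eta$. □

### A.5 Proof of Lemma 4.2

Let $O$ be optimal in $I_a$. Select $(e,i,a)$ for all $e\in O$ and $i\in T_a$, and use dummies in the other groups. This set weighs $KkW+kw(O)\le B$ and has value $f(O)$.

Let $S$ be feasible. The $Kk$ groups with $i\in T_a$ each cost at least $W$, which leaves at most $kR<W$. Every other group must therefore use its free dummy, and

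$$\sum_{(e,i,a')\in S}w(e)\le kR.\tag{A.1}$$

Call $(e,i,a')\in S$ *active* if $x_{\mathrm{slot}(e)}\in P(i,a')$, and *foreign* if $a'\neq a$. Let $Z$ consist of the underlying elements of the active elements with label $a$. Then $Z\subseteq I_a$ has at most one element per slot, and $\mathbb E\,w(Z)\le R$ by (A.1). Each slot has at most $k$ foreign elements, all with $i\in T_a\cap T_{a'}$.

In the lift, Lemma 4.1 shows that a given slot has an active foreign element with probability at most $2\eta$. Thus $\hat f(S)\le\mathbb Ef(Z)+2\eta K$. The slots are independent, so Lemma 3.3 finishes this case.

In the shared lift, $Z$ is already feasible. The event $H_a$ contributes at most $\eta$ to $\hat f(S)$. Outside $H_a$, a foreign element adds at most $f(\{e\})\eta/k$ in expectation, by subadditivity. Thus $\hat f(S)\le\mathbb Ef(Z)+\eta+\eta\Gamma$. □

### A.6 Proof of Lemma 4.3

Fix a distribution $\mathcal D$ of streams. In the *true experiment*, draw $I_1,\dots,I_L$ independently from $\mathcal D$ and $a$ uniformly. Run the given algorithm on the composite stream and decode by Lemma 4.2. The expected value is at least $\rho\,\mathbb E_{\mathcal D}\mathrm{opt}-\Delta$.

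Let $\sigma_b$ be the first-pass state after segment $b$. For fixed coins, the chain rule for mutual information gives

$$\sum_{b=1}^L\mathrm I(I_b;\sigma_L\mid I_{<b})\le m.$$

The state $\sigma_L$ does not depend on $a$. By Pinsker's and Jensen's inequalities, replacing $I_a$ by an independent sample from $\mathcal D$ changes the law of $(\text{coins},a,I_{<a},\sigma_L,I_a)$ by at most $\sqrt{m/L}$ in total variation.

The new algorithm draws $(\text{coins},a,I_{<a},\sigma_L)$ from its true law and treats its own input as $I_a$. The drawn data determine $\sigma_{a-1}$. They also determine the state in which the *second* pass enters segment $a$. During its first pass, the new algorithm simulates segment $a$ from both of these states. The first simulation yields $\sigma_a$, which is kept.

Next it draws $I_{>a}$ from $\mathcal D^{L-a}$, conditioned on leading from $\sigma_a$ to $\sigma_L$. If that event has probability zero, it returns $\varnothing$. The sample is a function of $\sigma_a$ and the read-only coins, so it need not be stored. The algorithm completes the second simulated pass, spends one real pass on each later one, and decodes. It uses $p$ passes and $2m$ bits.

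Every completed simulation is a real run on a composite stream, so the output is feasible for every input. In the true experiment, $I_{>a}$ has exactly the conditional law used above. Since values lie in $[0,1]$, the expected values in the two experiments differ by at most $\sqrt{m/L}$.

There are finitely many streams, and finitely many always-feasible deterministic algorithms with $p$ passes and $2m$ bits. The minimax theorem, with payoff $f(\text{output})-\rho\,\mathrm{opt}(I)$, gives one randomized algorithm that meets the bound on every stream. □

### A.7 Proof of Lemma 5.1

Profiles only increase pointwise. After mass $t\le1$ of an element has been bought at gain $g$, we have $Q_j\ge gt$. Hence $a_e\le1$. Let $g_e$ be the gain of $e$, which does not depend on $a_e$. Telescoping in arrival order and using $x\le a$ gives

$$F(a)=\sum_ea_eg_e\le1,\qquad F(x)\ge\sum_ex_eg_e=\sum_j\int_0^1g_j.$$

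In particular, there are at most $\varepsilon^{-4}+1$ phases.

A purchase raises $\sum_jQ_j$ by at most $e^\alpha<4$ times the increase in $F(a)$. An uninterrupted purchase raises it by at least $\varepsilon/K$. A thread therefore makes $O_\varepsilon(K)$ purchases, and the list of purchased elements and their phases determines its state.

Let $\Pi$ be the sum, over all purchases, of mass times $\tau w(e)$.

**Claim 1.** *Every thread satisfies $e^\alpha F(x)\ge F(a)+\sum_jQ_j+\Pi$.*

Let $\Phi_j=e^\alpha\int g_j-Q_j=\int_0^1g_j(s)(e^\alpha-e^{\alpha s})\,ds$. The factor $e^\alpha-e^{\alpha s}$ decreases to zero, so sorted insertion raises $\Phi_j$ at least as much as insertion at the front. The latter raises it at rate

$$(e^\alpha-1)g-\alpha Q_j=g+\alpha(g-Q_j)\ge g+\tau w(e).$$

Integrating over all purchases proves the claim.

**Choice of prices.** Fix an optimal set $O$. We build one thread in steps $t=0,1,\dots$, certifying elements of $O$ as we go. The prices follow online gradient descent.

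Start with $y_0=0$. At step $t$, let $\tau_t$ be the least multiple of $\varepsilon$ exceeding $y_t/\varepsilon^2$. Try the next phase at this price, and consider the uncertified elements of $O$ whose processing it completes.

- If their weight is below $\varepsilon^3$, certify all of them and append the phase to the thread. Let $c_t$ be the weight it buys.
- Otherwise, certify a subset of weight in $[\varepsilon^3,2\varepsilon^3]$ and *undo* the phase. Put $c_t=0$.

Let $r_t$ be the weight certified in this step, and put $y_{t+1}=\max\{0,y_t+c_t-r_t\}$. At most $\varepsilon^{-3}$ phases are undone. The thread therefore reaches the end of the stream, and all of $O$ is certified.

**Claim 2.** *All prices lie in the grid, $\sum_tc_t\le1+3\varepsilon$, and $\sum_t\tau_tr_t\le\Pi+4\varepsilon$.*

Every purchase has $w(e)\le g/\tau$, so $c_t\le\varepsilon^3$. The steps with $y_t\ge\varepsilon$ have $\tau_t>1/\varepsilon$, so together they buy weight at most $\varepsilon$. Hence $y_t\le3\varepsilon$ throughout. Since $\sum_t(c_t-r_t)$ is at most the final value of $y$, the first two assertions follow.

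Summing $y_{t+1}^2\le(y_t+c_t-r_t)^2$ gives

$$\sum_ty_t(r_t-c_t)\le\tfrac12\sum_t(c_t-r_t)^2\le\varepsilon^3\sum_t(c_t+r_t)\le3\varepsilon^3.$$

The third assertion follows from $0<\tau_t-y_t/\varepsilon^2\le\varepsilon$ and $\Pi=\sum_t\tau_tc_t$.

**Claim 3.** *The chosen thread satisfies $f(O)\le F(a)+\sum_jQ_j+\Pi+10\varepsilon$.*

Let $\bar a$ be the coordinatewise maximum of the final vector $a$ and the vectors reached by the undone phases. Each such phase starts below $a$ and gains at most $\varepsilon^4$. By submodularity, $F(\bar a)\le F(a)+\varepsilon$. Together, these phases raise the thresholds by at most $4\varepsilon$.

If $o$ is certified at step $t$, then $\partial_oF(\bar a)\le Q+\tau_tw(o)+\varepsilon/K$, where $Q$ is the threshold of its slot at the end of the tried phase. The elements of $O$ lie in distinct slots, so

$$f(O)\le F(\bar a)+\sum_{o\in O}\partial_oF(\bar a)\le F(a)+\sum_jQ_j+\sum_t\tau_tr_t+6\varepsilon.$$

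Claim 2 completes the proof of Claim 3.

The chosen thread is thus eligible in line 4 and has $F(x)\ge\rho_\star f(O)-10\varepsilon$. Within one slot, a single draw with probabilities $x_e$ is at least as good as independent inclusion, because marginal values are subadditive. Making this replacement slot by slot shows that the draw in line 5 has expected value at least $F(x)$. Lemma 3.3 loses a further $5\varepsilon$. □

### A.8 Proof of Lemma 6.1

Put $\varphi(s)=q^{\max\{D-s,0\}}$ and $\psi=1-\varphi$. Then $\psi$ is nonincreasing and $\psi(0)>0$.

After an offer at date $t_0$, measure heights so that the walk is at height $1$ at $t_0$. Let $t_1<t_2<\cdots$ be the later dates at height $0$, and let $H(i,j)$ be the maximum height during $[t_i,t_j]$. Define $\pi_j$ recursively by

$$\sum_{i=1}^j\pi_i\,\psi(H(i,j))=\psi(H(0,j)).\tag{A.2}$$

We show by induction that $\pi_j\ge0$ and $\sum_{i\le j}\pi_i\le1$. The terms with $i<j$ sum to at most $\psi(H(0,j-1))$, and also to at most $\psi(H(j-1,j))$. The smaller of these is $\psi(H(0,j))$, so $\pi_j\ge0$. If $H(0,j)\ge D$, then $\pi_j=0$. Otherwise, $\psi(H(i,j))\ge\psi(H(0,j))>0$ gives $\sum_{i\le j}\pi_i\le1$.

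The next offer is made at $t_j$ with probability $\pi_j$, and never with the remaining probability. This is decided sequentially, using the coin of move $t_j-1$ at date $t_j$. The walk stays below height $0$ after its last return, so (A.2) gives

$$\sum_j\pi_j\psi(s_{t_j})=\psi(s_{t_0}+1).\tag{A.3}$$

Taking expectations and using the strong Markov property, $(1-\kappa)\mathbb E\psi(s)=\mathbb E\psi(s+1)$. We have $\mathbb E\varphi(s)=q^D(1+D\delta)$, and $\mathbb E\varphi(s+1)$ is the same expression with $D-1$ in place of $D$. Thus

$$\kappa=\frac{D\delta^2q^{D-1}}{1-q^D(1+D\delta)}>0,$$

which proves (1).

Given the walk and an offer at $t$, let $b(t)$ be the expectation of $q$ raised to the number of offers from $t$ on that are counted by $J$. Then

$$b(t_0)=q^{\mathbf 1[s_{t_0}<D]}\Big(1-\sum_j\pi_j\big(1-b(t_j)\big)\Big).$$

By (A.3), $\varphi(s_t)$ satisfies the same recursion. Iterating it $k$ times bounds the difference by the conditional probability of $k$ further offers, which tends to zero almost surely. Hence $b(t)=\varphi(s_t)$.

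The $j$ offers before $t$ were made $1,\dots,j$ levels above the position at $t$. Between each of them and $t$, the walk rose fewer than $D$ levels above it, because a return with $H(0,\cdot)\ge D$ carries no offer. So $J$ counts all but at most $\max\{s_t-D,0\}$ of them. This proves (2), with equality when $s_t<D$.

Finally, $\mathbb E\beta=q^D(1+D\delta)$. Summing the equality case over all offers gives

$$\mathbb E[\beta J]=\sum_{j\ge0}(1-\kappa)^jq^j\cdot D\delta q^D=D\delta q^D\theta/\kappa.$$

The expression in (3) therefore equals

$$1-q^D(1+D\delta)+\theta q^D\Big(1-\frac{D\delta\ln(1/q)}{\kappa}\Big).$$

As $\delta\to0$, we have $q^D\to e^{-\alpha}$ and $D\delta\to\alpha$. Since $1-e^{-\alpha}(1+\alpha)=e^{-\alpha}$, also $\kappa/\delta\to\alpha$. The limit is $e^{-\alpha}$. □

### A.9 Proof of Lemma 6.2

Choose $N$ so that exactly a fraction $q/(1+q)$ of $\mathbb Z_N$ can be colored $+1$, and fix such a coloring. Put $\mu=\zeta/(4N)$ and $r=\lceil1/(\mu\zeta^2)\rceil$. Let $\mathcal V=\mathbb Z_N\times[n]^r$ and $\mathcal X=\mathbb Z_N\times[n]^{r+1}$. A key is a map $A:[n]\to\mathbb Z_N$. It gives a tuple $i$ the color of the residue $i_0+\sum_{j\ge1}A(i_j)$.

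Draw keys with independent entries, each nonzero residue having probability $\mu$. By Chernoff bounds and a union bound, there are $e^{\Theta(n)}$ keys such that, for all $G\ne A$ and all $d$,

$$|G^{-1}(d)|\ge\mu n/2,\qquad|G^{-1}(d)\setminus A^{-1}(0)|\le\zeta\,|G^{-1}(d)|.$$

To sample $\nu(G,i,c)$, pick a uniform target residue of color $c$. Let $d$ be the target minus the residue of $i$ under $G$. Insert a uniform member of $G^{-1}(d)$ at a uniform position of $(i_1,\dots,i_r)$, and keep $i_0$. Under $A\ne G$, the inserted symbol contributes zero with probability at least $1-\zeta$. This proves (2).

For (1), condition on both residues. Then $(i_1,\dots,i_r)$ is uniform, and $x_0$ is determined by the target and the other coordinates. Relative to the uniform law, $(x_1,\dots,x_{r+1})$ has density $Z/\mathbb EZ$, where the binomial variable $Z$ counts the coordinates in $G^{-1}(d)$. The total variation distance is at most $1/(2\sqrt{\mathbb EZ})\le\zeta$. □

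### A.10 Proof of Lemma 6.3

We choose constants in the following order: $\delta$ small, integers $\Lambda$ and $h$ large, a horizon $T$ large, and $\zeta$ small. Put $Y=h^2$ and take the keys of Lemma 6.2. A *key vector* is a tuple $\mathbf G=(G_1,\dots,G_T)$ of keys.

**Sellers.** A seller is a pair $(b,i)\in[T]\times\mathcal V^T$. It has mass $\mu=|\mathcal V|^{-T}$ and owns $Y$ slots. Under $\mathbf G$, its step $u$ is $\chi_{G_u}(i_u)$.

For $0\le\lambda<\Lambda$, it makes a *sale* of level $\lambda$ at date $t\le T$ if $t$ is the first date from $b$ on at which its walk is $\lambda$ above its date-$b$ position. The sale is *final* if the walk goes no higher up to date $T+1$.

Under every $\mathbf G$, the sellers with a level-$\lambda$ sale at $t$ have total mass $q^\lambda\gamma_{t,\lambda}$, where $\gamma_{t,\lambda}\le1$ and $\gamma_{t,\lambda}\to1$ as $t\to\infty$. Indeed, this mass is the probability of reaching level $\lambda$ within $t-1$ steps. A fraction $\delta_t\ge\delta$ of these sales is final.

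**Buyers.** A buyer has a level $0\le\lambda<\Lambda$, an integer first-offer date $b\le T$, and the following independent random data:

- all moves up to move $0$;
- uniform points $x_1,\dots,x_T\in\mathcal X$;
- a coin for every pair $(u,G)$ of a date $u\in[T]$ and a key;
- a sequence of moves $T+1,T+2,\dots$ for every key.

Each pair $(\lambda,b)$ has total measure $\delta$. Under $\mathbf G$, move $u\in[T]$ consists of $\chi_{G_u}(x_u)$ and coin $(u,G_u)$, and the later moves are those listed for $G_T$. Offers follow Lemma 6.1.

Let $\mathcal B(t,\lambda,\mathbf G)$ be the set of level-$\lambda$ buyers whose last offer under $\mathbf G$ is at $t$. Summing over $b$ shows that it has measure exactly $\delta$.

**Tiles.** Suppose that seller $\sigma=(b,i)$ has a final level-$\lambda$ sale at $t$ under $\mathbf G$. Define a distribution $\nu_\sigma$ on $\mathcal B(t,\lambda,\mathbf G)$ as follows. Draw a buyer from the normalized measure on this set. For each $u\ge t$, replace $x_u$ by an independent sample from $\nu(G_u,i_u,\chi_{G_u}(x_u))$. This changes no move under $\mathbf G$.

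Let $d_\sigma$ be the density of $\mu q^{-\lambda}(\delta/\delta_t)\nu_\sigma$ with respect to the buyer measure. Let $d=\sum_\sigma d_\sigma$, for fixed $(t,\lambda,\mathbf G)$. Give each buyer an extra uniform coordinate in $[0,1]$, and use it to cut disjoint *tiles* $P(\sigma,t,\mathbf G)$ with densities $d_\sigma/\max\{1,d\}$.

The total mass of $d$ is $\delta\gamma_{t,\lambda}$. By Lemma 6.2(1), the average of the $\nu_\sigma$ is within $T\zeta$ of the normalized measure on $\mathcal B(t,\lambda,\mathbf G)$. The tiles therefore have total measure

$$\int\min\{1,d\}\ge\delta\gamma_{t,\lambda}(1-T\zeta).\tag{A.4}$$

**Elements and streams.** We add a chain of hidden indices, in the manner of Feldman et al. (2023). A *feature* is a buyer with first-offer date in $[T]$, together with independent bits $\xi_{t,y,v}$ for $t\in[T]$, $y\in[Y]$ and $v\in[M]$. The bit $\xi_{t,y,v}$ has mean $p_y=1/(Y+h-y+1)$. The features have total measure $\Lambda\delta T$.

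Draw a true key vector $\mathbf A$ and indices $v_{t,y}\in[M]$ uniformly and independently. Put

$$E_{t,y,v}=\{\xi_{t,y,v}=1\text{ and }\xi_{t,y',v_{t,y'}}=0\text{ for all }y'<y\}.$$

This event has probability $1/(Y+h)$.

The stream consists of batches $(t,y)$ in lexicographic order. Batch $(t,y)$ has one element for each choice of the following:

- a key vector $\mathbf G$ that agrees with $\mathbf A$ before $t$;
- a seller $\sigma$ with a final sale at $t$ under $\mathbf G$;
- an index $v\in[M]$.

The element lies in slot $y$ of $\sigma$, has weight zero, and covers the features in $P(\sigma,t,\mathbf G)\times E_{t,y,v}$.

Each batch also draws fresh uniform *tag bits*, one for every pair $(u,G)$ with $u\ge t$ and one for every $v$. An element's name lists $t,y,\sigma,\mathbf G,v$, the indices $v_{t,y'}$ for $y'<y$, and the tag bits of $v$ and of each $(u,G_u)$ with $u\ge t$.

The universe consists of all possible names, and $f$ is the covered measure divided by $\Lambda\delta T$. Merging the features covered by the same elements makes $f$ a finite weighted coverage function. It does not depend on the random choices. We have $f\le1$, $K=YT|\mathcal V|^T$, $\log|U|=O(n)$ and $\Gamma\le q^{-\Lambda}/(\Lambda\delta)$.

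**Claim 1.** *Every stream has optimum at least $1-\varepsilon$.*

Take all elements with $\mathbf G=\mathbf A$ and $v=v_{t,y}$. This set is feasible, since a seller has at most one final sale. For each $t$, the events $E_{t,y,v_{t,y}}$ are disjoint and have total probability $h/(h+1)$. The sets $\mathcal B(t,\lambda,\mathbf A)$ are also disjoint.

Let $\epsilon_t$ be the probability that the last offer comes at least $t$ dates after the first. This is the fraction of $\mathcal B(t,\lambda,\mathbf A)$ with first-offer date at most $0$, and $\epsilon_t\to0$. By (A.4), the value is at least

$$\frac h{h+1}\cdot\frac1{\Lambda T}\sum_{\lambda,t}\big(\gamma_{t,\lambda}(1-T\zeta)-\epsilon_t\big).$$

This is at least $1-\varepsilon$ for large $h$ and $T$ and small $\zeta$.

Call an element of batch $(t,y)$ *lucky* if $v=v_{t,y}$, or if $G_u=A_u$ for some $u\ge t$.

**Claim 2.** *The output contains a lucky element with probability at most $TYm/M$.*

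Fix a batch $(t,y)$. Condition on the algorithm's coins, the keys before $t$, and the indices and tags of earlier batches. Call a tag position *forced* if it has the same value in all tag strings that lead to the state reached after the batch. A state with $k$ forced positions has probability at most $2^{-k}$. The expected number of forced positions is thus at most the entropy of the state, which is at most $m$.

All tag positions of an output element are forced. Otherwise, changing the tags of this batch would give the same output on a stream without that element. The keys $A_u$ for $u\ge t$ and the index $v_{t,y}$ are uniform and independent of the state. So one of their positions is forced with probability at most $m/M$. A union bound over the batches proves the claim.

**Claim 3.** *A feasible subset $S$ of the stream with no lucky element has $f(S)\le\rho_\star+\varepsilon$.*

Suppose that a buyer lies in the tiles of $k$ elements of $S$. Condition on the bits $\xi_{t,y,v_{t,y}}$. The bits $\xi_{t,y,v}$ used by $S$ are independent of these. The probability of staying uncovered is then at least the product of $1-p_y$ over those of the $k$ elements whose condition on $y'<y$ holds. That condition has probability $1/((Y+h)p_y)$, and $p_y\le1/(h+1)$. Hence

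$$\frac{-\ln(1-p_y)}{(Y+h)p_y}\le\frac1{(Y+h)(1-p_y)}\le\frac1Y.$$

By Jensen's inequality, the covered fraction of the buyer is at most

$$1-e^{-k/Y}\le(1-\beta+\beta\ln\beta)+\beta k/Y,\tag{A.5}$$

where $\beta$ is computed for this buyer under $\mathbf A$. The second inequality is the tangent bound at $k/Y=-\ln\beta$.

The constant terms integrate to $\Lambda\delta T\,\mathbb E[1-\beta+\beta\ln\beta]$. The linear terms charge each element of $S$ at most $\mu q^{-\lambda}Y^{-1}\int\beta\,d\nu_\sigma$.

To bound this integral, note that $\mathcal B(t,\lambda,\mathbf G)$ is defined by two conditions. The existence of an offer at $t$ concerns the buyer's data before $t$, where $\mathbf G$ and $\mathbf A$ agree. The absence of later offers concerns only its moves from $t$ on under $\mathbf G$. Under $\nu_\sigma$, the data before $t$ are therefore independent of the later data, and there are $j$ earlier offers with probability $\kappa(1-\kappa)^j$.

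Since $G_u\ne A_u$ for all $u\ge t$, the true coins from $t$ on and the true moves after $T$ are fresh. By Lemma 6.2(2), the buyer's true steps $t,\dots,T$ equal those of the seller with probability at least $1-T\zeta$. Lemma 6.1(2) and $\beta\le1$ now give

$$\int\beta\,d\nu_\sigma\le\mathbb E\min\{1,\theta q^{D-s_t}\}+T\zeta.$$

Here $s_t$ is the climb of the seller's true walk, extended by fresh steps.

The seller's climb from its starting date is $s_b=\lambda+s_t$. Whichever sales its $Y$ slots use, their total charge is thus at most

$$\mu\,\mathbb E\big[\theta q^{D-s_b}\mathbf 1[s_b<\Lambda]+q^{-\Lambda}\mathbf 1[s_b\ge\Lambda]\big]+\mu q^{-\Lambda}T\zeta.$$

For a uniform seller, $\Pr[s_b=j]=\delta q^j$. Summing over the sellers and normalizing,

$$f(S)\le\mathbb E[1-\beta+\beta\ln\beta]+\theta q^D+\frac{1+q^{-\Lambda}T\zeta}{\Lambda\delta}.$$

By Lemma 6.1(3) and the order in which the constants were chosen, this is at most $\rho_\star+\varepsilon$.

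Since $f\le1$ and $M=e^{\Theta(n)}$, the three claims prove the lemma. □
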